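# Z-transformations on symmetric cones and the positive realization problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine all functions $f(t)=\langle c,e^{-tL}b\rangle$, $t\ge 0$, where $L$ is a **Z**-transformation on some symmetric cone and $b,c$ lie in that cone. They are exactly the finite sums $\sum\varphi_i g_i^2$, where the $g_i$ are real exponential polynomials and the $\varphi_i$ arise in the same way from **Z**-matrices. This extends O'Cinneide's characterization of phase-type densities from orthants to the class of all symmetric cones. It also shows that each such $f$ is produced, possibly in higher dimension, by the Kronecker sum of a **Z**-matrix and a Lyapunov transformation. The proof rests on a canonical splitting of **Z**-transformations and a representation theorem for matrices of exponential polynomials. As consequences, we describe the exit time densities of finite dimensional quantum Markov semigroups, show that the convolution of two nonnegative exponential polynomials is always realizable on a symmetric cone, and show that $e^{t-1}-t$ is not.

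**Keywords** Z-transformation · Symmetric cone · Positive realization · Phase-type density · Sum of squares

**Mathematics Subject Classification** 93B15 · 17C55 · 15B48 · 60J27

## 1 Introduction

Let $M$ be a **Z**-matrix, that is, a real square matrix with no positive entry off its diagonal. The system $\frac{dx}{dt}+Mx=0$ keeps the nonnegative orthant invariant, so for nonnegative vectors $b$ and $c$ the function $\langle c,e^{-tM}b\rangle$ is nonnegative on $[0,\infty)$. Such functions are the impulse responses of positive linear systems and, after normalization, the phase-type densities of applied probability.

Call a real function an *exponential polynomial* if it is a finite sum $\sum_\mu p_\mu(t)e^{\mu t}$ with distinct complex numbers $\mu$ (its *exponents*) and nonzero polynomials $p_\mu$. By a theorem of O'Cinneide [14] (see also [6]), the following are equivalent for a nonzero function $\varphi$:

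(1) $\varphi(t)=\langle c,e^{-tM}b\rangle$ for some **Z**-matrix $M$ and some $b,c\ge0$.

(2) $\varphi$ is an exponential polynomial, is positive on $(0,\infty)$, and has exactly one exponent of maximal real part.

We denote the class of these functions by $\mathcal P$.

Gowda and Tao [8] showed that much of the theory of **Z**-matrices carries over to a proper cone $K$. A linear transformation $L$ is a **Z**-*transformation* on $K$, written $L\in\mathbf Z(K)$, if $\langle L(x),y\rangle\le0$ whenever $x\in K$ and $y\in K^*$ are orthogonal. One of their motivating examples is the Lyapunov transformation $L_A(X)=AX+XA^T$ on the semidefinite cone $\mathcal S^n_+$. We say that $f$ is *realizable on $K$* if
$$f(t)=\langle c,e^{-tL}b\rangle\quad(t\ge0)\qquad\text{for some }L\in\mathbf Z(K),\ b\in K,\ c\in K^*.$$
Lyapunov transformations realize the square of every exponential polynomial, since
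$$\langle uu^T,e^{-tL_A}(vv^T)\rangle=\langle u,e^{-tA}v\rangle^2 .$$
Thus $\sin^2t$, which is not in $\mathcal P$, is realizable on $\mathcal S^2_+$. If arbitrary proper cones are allowed, every exponential polynomial that is nonnegative on $[0,\infty)$ is realizable [15]. This leaves the question of which functions are realizable on symmetric cones.

Our main result is that **Z**-matrices and Lyapunov transformations account for all of them. The following are equivalent:

(a) $f$ is realizable on some symmetric cone.

(b) $f$ is a finite sum $\sum\varphi_ig_i^2$, where $\varphi_i\in\mathcal P$ and the $g_i$ are exponential polynomials.

(c) $f$ is realized on some product $(\mathcal S^n_+)^m$ by $M\otimes I+I\otimes L_A$, where $M$ is a **Z**-matrix.

(d) $f$ is realized on some semidefinite cone by a transformation of the form
$$L(X)=AX+XA^T-\sum_kB_kXB_k^T. \tag{1}$$

The substance lies in (a) ⇒ (b), where there are two difficulties. On a Lorentz cone, every **Z**-transformation is a generator of automorphisms minus a cone-preserving map [18]. On $\mathcal S^n_+$ with $n\ge3$ this is false [11] (see also [10]), so no normal form like (1) is available. Moreover, even for (1), the perturbation series expresses $f$ only as an infinite sum of integrals of squares.

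We mention some related work. Grussler and Rantzer [9] use invariant second-order cones as a sufficient test for nonnegativity of an impulse response. For discrete time processes with several output symbols, Monràs and Winter [12] relate completely positive realizations to the existence of certain semidefinite representable cones. In the same setting, Fanizza, Lumbreras and Winter [4] construct processes of finite rank with no finite dimensional quantum realization. We know of no earlier description of the functions in (a), or even of those in (d).

The paper is organized as follows. Section 2 collects background material. In Sect. 3, we split off a generator of automorphisms from an arbitrary **Z**-transformation and show that the remainder moves trajectories at a controlled relative speed. Section 4 contains a representation theorem for positive definite matrices of exponential polynomials. The main theorem is proved in Sect. 5. Section 6 gives explicit criteria and examples, and in Sect. 7 we show that simple algebras of arbitrarily large rank are needed.

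## 2 Preliminaries

In any ordered space, $\pm u\le v$ means $-v\le u\le v$. For symmetric matrices we use $\preceq$ and $\prec$.

### 2.1 Exponential polynomials

Let $\mathcal E$ be the ring of real exponential polynomials, and $\mathcal E_0$ the subring of those with only real exponents. A *trigonometric polynomial* is an element of $\mathcal E$ of the form $\sum a_\omega e^{i\omega t}$, with arbitrary real frequencies $\omega$. We use three elementary facts.

(E1) If $X$ is a function or matrix over $\mathcal E$, the real span $E(X)$ of the translates $X(\cdot+s)$, $s\ge0$, is finite dimensional and closed under differentiation. Its complexification contains each term $p_\mu(t)e^{\mu t}$ of $X$. We fix a norm on $E(X)$.

(E2) A nonzero $f\in\mathcal E$ satisfies $f(t)=t^ke^{\lambda t}(p(t)+o(1))$ as $t\to\infty$, where $\lambda$ is the largest real part of an exponent and $p$ is a nonzero trigonometric polynomial. We call $p$ the *leading part* of $f$.

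(E3) An element of $\mathcal E_0$ has constant sign for large $t$. Applying this to principal minors, a symmetric matrix over $\mathcal E_0$ that is positive (semi)definite along a sequence $t_k\to\infty$ is so for all large $t$.

The class $\mathcal P$ is closed under products, and contains every element of $\mathcal E_0$ that is positive on $(0,\infty)$.

**Theorem 1** (O'Cinneide [14]) *If $\varphi$ satisfies condition (2) of the Introduction and is integrable on $[0,\infty)$, then $\varphi(t)=\langle\gamma,e^{-tM}\beta\rangle$, where $M$ is a positive stable **Z**-matrix, $\beta\ge0$, and $\gamma=M^T\mathbf 1\ge0$.*

Here $\mathbf 1$ is the vector of ones. Multiplication by an exponential gives the implication (2) ⇒ (1) in general.

**Theorem 2** (see [1]) *A real symmetric matrix polynomial in one variable that is positive semidefinite on $R$ equals $BB^T$ for some real, possibly rectangular, matrix polynomial $B$.*

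Suppose a matrix polynomial satisfies $Q(t)\succeq0$ for $t\ge T$. Applying Theorem 2 to $Q(T+s^2)$ and taking even parts in $s$, we obtain matrix polynomials $B_0,B_1$ with
$$Q(t)=B_0(t)B_0(t)^T+(t-T)B_1(t)B_1(t)^T. \tag{2}$$

### 2.2 Euclidean Jordan algebras

From now on, $V$ is a Euclidean Jordan algebra with unit $e$, inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, and symmetric cone $K=K^*$ with interior $K^\circ$. Realizability does not depend on the choice of inner product. We write $P_w$ for the quadratic representation of $w$, and $\mathrm{Aut}(K)$ for the group of linear maps of $K$ onto itself. The following facts can be found in [5].

- $P_w$ is self-adjoint, depends quadratically on $w$, and maps $K$ into $K$. For $x\in K^\circ$, the map $g=P_{x^{1/2}}$ belongs to $\mathrm{Aut}(K)$, with $g(e)=x$ and $g^{-1}(e)=x^{-1}$.
- The extreme rays of $K$ are generated by the primitive idempotents. If $x$ lies on such a ray, then
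$$P_x(p)=\langle x,p\rangle x\qquad(p\in V). \tag{3}$$
- Every face of $K$ is exposed and is the symmetric cone of a subalgebra. Strict inclusion of faces increases the rank.
- On $K^\circ$, the gradient of $\log\det x$ is $x^{-1}$.
- $V$ is an orthogonal direct sum of simple ideals. The automorphisms of a simple algebra form a compact group of orthogonal maps, which is transitive on ordered Jordan frames.

### 2.3 Z-transformations

We recall three facts from [17] and [8].

- $L\in\mathbf Z(K)$ if and only if $e^{-tL}(K)\subseteq K$ for all $t\ge0$.
- $L\in\mathbf Z(K)$ if and only if $\langle L(c_i),c_j\rangle\le0$ for every Jordan frame $\{c_i\}$ and all $i\ne j$.
- Every $L\in\mathbf Z(K)$ has an eigenvector in $K$.

The elements of $\mathfrak g:=\mathbf Z(K)\cap(-\mathbf Z(K))$ are called *Lyapunov-like*. They are the transformations $D$ with $e^{tD}\in\mathrm{Aut}(K)$ for all real $t$. Since $K$ is self-dual, $\mathfrak g$ is closed under transposition.

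## 3 The Lyapunov-like part of a Z-transformation

Let $\operatorname{Tr}$ denote the trace of a linear transformation on $V$, and put
$$\mathfrak g^\perp:=\{N:\operatorname{Tr}(ND)=0\text{ for all }D\in\mathfrak g\}.$$
As $\mathfrak g$ is closed under transposition, $\mathfrak g^\perp$ is a complement of $\mathfrak g$.

**Definition 1** Write $L=D+N$ with $D\in\mathfrak g$ and $N\in\mathfrak g^\perp$. We call $D$ the *Lyapunov-like part* of $L$.

If $L\in\mathbf Z(K)$, then $N$ belongs to the closed cone $\mathbf Z_0:=\mathbf Z(K)\cap\mathfrak g^\perp$. This cone is invariant under conjugation by $\mathrm{Aut}(K)$, because $\mathbf Z(K)$, $\mathfrak g$ and $\operatorname{Tr}$ are.

On $R^n_+$, the Lyapunov-like part of a matrix is its diagonal. The definition is also modelled on the normalization of quantum Markov generators by traceless jump operators [7]. In those two cases $-N$ preserves the cone. In general it need not [11], and the following inequality serves as a substitute.

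**Theorem 3** *There is a constant $C>0$, depending only on $V$, such that for all $N\in\mathbf Z_0$ and $x\in K^\circ$,*
$$\pm N(x)\le -C\,\langle N(x),x^{-1}\rangle\,x .$$

*Proof* We first show that $\langle N(e),e\rangle<0$ for every nonzero $N\in\mathbf Z_0$.

Let $W$ be a simple ideal with unit $e_W$ and Jordan frame $\{c_1,\dots,c_r\}$. Let $dk$ be the Haar probability measure on its automorphism group. The quadratic form $q(x)=\int\sum_i\langle x,kc_i\rangle^2\,dk$ on $W$ is invariant, so it is a symmetric quadratic form in the eigenvalues of $x$. Hence
$$q(x)=\alpha\langle x,x\rangle+\beta\langle x,e_W\rangle^2 .$$
If $r=1$, we take $\alpha=1$ and $\beta=0$. If $r\ge2$, then $2\alpha=q(c_1-c_2)\ge0$ and $r=q(e_W)=\alpha r+\beta r^2$. In both cases $\beta<1$.

The orthogonal projection $I_W$ onto $W$ is Lyapunov-like, so $\operatorname{Tr}(NI_W)=0$. Therefore
$$\int\sum_i\langle N(kc_i),kc_i\rangle\,dk=\alpha\operatorname{Tr}(NI_W)+\beta\langle N(e_W),e_W\rangle=\beta\langle N(e_W),e_W\rangle .$$
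Since $e_W=\sum_ikc_i$, this gives
$$(1-\beta)\langle N(e_W),e_W\rangle=\int\sum_{i\ne j}\langle N(kc_i),kc_j\rangle\,dk\le0. \tag{4}$$
For distinct simple ideals $W$ and $W'$, the number $\langle N(e_W),e_{W'}\rangle$ is the sum of the nonpositive numbers $\langle N(c_i),c'_j\rangle$, taken over any Jordan frames of $W$ and $W'$. Thus $\langle N(e),e\rangle\le0$.

If equality holds, then all these numbers vanish, and so does the continuous integrand in (4). Then $\langle N(c),c'\rangle=0$ for any two distinct members $c,c'$ of any Jordan frame of $V$. Hence $N\in\mathfrak g\cap\mathfrak g^\perp=\{0\}$, as claimed.

By compactness of the unit sphere in $\mathbf Z_0$, there is a $C$ such that $\pm N(e)\le-C\langle N(e),e\rangle e$ for all $N\in\mathbf Z_0$. Given $x\in K^\circ$, apply this to $g^{-1}Ng$ with $g=P_{x^{1/2}}$. We get
$$\pm g^{-1}N(x)\le-C\langle N(x),x^{-1}\rangle e,$$
and it remains to apply $g$. □

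**Theorem 4** *Let $L\in\mathbf Z(K)$ have Lyapunov-like part $D$, let $b\in K$, and put $y(t):=e^{tD}e^{-tL}b$. Then:*

(i) *For any $s,t>0$, there is a $\kappa>0$ with $y(s)\le\kappa y(t)$. Thus all the points $y(t)$, $t>0$, generate the same face of $K$.*

(ii) *There is a $\rho>0$ such that $\pm y'(t)\le\rho\,y(t)$ for all $t\ge1$.*

*Proof* For $\varepsilon>0$, let $y_\varepsilon(t):=e^{tD}e^{-tL}(b+\varepsilon e)$, which lies in $K^\circ$ for $t\ge0$. We have $y_\varepsilon'=-N_t(y_\varepsilon)$, where $N_t:=e^{tD}(L-D)e^{-tD}\in\mathbf Z_0$. Also $(\log\det y_\varepsilon)'=-\langle N_t(y_\varepsilon),y_\varepsilon^{-1}\rangle$. By Theorem 3, $(\det y_\varepsilon)'\ge0$ and
$$\pm(\det y_\varepsilon)\,y_\varepsilon'\le C\,(\det y_\varepsilon)'\,y_\varepsilon. \tag{5}$$

Now $\det y_\varepsilon$ is a polynomial in $\varepsilon$ with coefficients in $\mathcal E$. Let $\varepsilon^j\delta(t)$ be its lowest nonzero term. Then $\delta$ is nonnegative and nondecreasing on $[0,\infty)$. Being analytic and nonzero, it is positive on $(0,\infty)$. Dividing (5) by $\varepsilon^j$ and letting $\varepsilon\to0$, we obtain
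$$\pm y'\le C\,\frac{\delta'}{\delta}\,y\qquad\text{on }(0,\infty).$$
So $\delta^Cy$ is increasing and $\delta^{-C}y$ is decreasing in the order of $K$. This proves (i).

On the finite dimensional space $E(\delta)$, the maximum of $|h|$ over $[0,1]$ is a norm. Hence $|h'(1)|\le C_1\max_{[0,1]}|h|$ for some $C_1$. Taking $h=\delta(\cdot+t-1)$ and using monotonicity, we get $\delta'(t)\le C_1\delta(t)$ for $t\ge1$. This proves (ii). □

The orbits of the Lyapunov-like part supply the squares in our main theorem.

**Proposition 1** *Let $D\in\mathfrak g$ and $c\in K$. There are finitely many $p_j\in K$ and $V$-valued exponential polynomials $w_j$ such that $e^{tD}c=\sum_jP_{w_j(t)}(p_j)$.*

*Proof* We use induction on $\dim V$. By the spectral theorem, we may assume that $c$ lies on an extreme ray. Choose $0\ne p\in K$ with $D^T(p)=\lambda p$.

If $\langle c,p\rangle=0$, then $c$ lies in the proper face $K\cap p^\perp$, which every $e^{tD}$ maps onto itself. The induction hypothesis applies to the subalgebra spanned by this face.

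If $\langle c,p\rangle>0$, note that $c(t):=e^{tD}c$ lies on an extreme ray, and that $\langle c(t),p\rangle=e^{\lambda t}\langle c,p\rangle$. By (3), $c(t)=P_{w(t)}(p)$ with $w(t):=\langle c,p\rangle^{-1/2}e^{-\lambda t/2}c(t)$. □

## 4 Positive definite matrices of exponential polynomials

Let $\mathcal T_n$ be the set of finite sums $\sum\varphi_ig_ig_i^T$ with $\varphi_i\in\mathcal P$ and $g_i\in\mathcal E^n$. Define $\mathcal T_n^\infty$ in the same way, with weights $\varphi_i\in\mathcal E_0$ that need only be positive for large $t$. Both sets are closed under addition, under multiplication by squares, and under congruence by matrices over $\mathcal E$. Also $\mathcal P\,\mathcal T_n\subseteq\mathcal T_n$.

**Definition 2** A symmetric $n\times n$ matrix $Y$ over $\mathcal E$ is *regular at infinity* if there is a $\rho>0$ such that $Y(t)\succ0$ and $\pm Y'(t)\preceq\rho Y(t)$ for all large $t$.

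**Theorem 5** *If $Y$ is regular at infinity and $Y(t)\succ0$ for all $t>0$, then $Y\in\mathcal T_n$.*

We need two lemmas. The degree reduction in the first is classical; compare [2].

**Lemma 1** *If $Y$ is regular at infinity and has entries in $\mathcal E_0$, then $Y\in\mathcal T_n^\infty$.*

*Proof* For $0\ne\xi\in R^n$, let $2\lambda(\xi)$ be the largest exponent of $\xi^TY\xi$. Since $Y(t)\succ0$ for large $t$, the sets $\{\xi:\lambda(\xi)\le s\}\cup\{0\}$ form a chain of subspaces. In a basis adapted to this chain, there are numbers $\lambda_i$ with
$$\lambda(\xi)=\max\{\lambda_i:\xi_i\ne0\}. \tag{6}$$
Put $\Lambda:=\operatorname{diag}(\lambda_i)$ and $W:=e^{-t\Lambda}Ye^{-t\Lambda}$. As $W_{ij}^2\le W_{ii}W_{jj}$ for large $t$, no entry of $W$ has a positive exponent. So $W=Q+S$, where $Q$ is a matrix polynomial and $S$ decays exponentially. Regularity gives
$$\pm(W'+\Lambda W+W\Lambda)\preceq\rho W\quad\text{for large }t. \tag{7}$$

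We claim that $\det Q\not\equiv0$. Let $\mathcal N$ be the space of polynomial vectors $\xi$ with $Q\xi=0$. For $\xi\in\mathcal N$, the function $\xi^TW\xi$ decays exponentially. By (7), for every constant vector $\eta$ and all large $t$,
$$|\eta^T(W'+\Lambda W+W\Lambda)\xi|\le\rho\,(\eta^TW\eta)^{1/2}(\xi^TW\xi)^{1/2}.$$
The right side tends to zero, so the polynomial $(Q'+\Lambda Q+Q\Lambda)\xi$ vanishes. Since $Q\xi=0$ and $Q'\xi=-Q\xi'$, this says that $\xi'-\Lambda\xi\in\mathcal N$.

The map $\xi\mapsto\xi'-\Lambda\xi$ does not raise degrees and is triangular in the monomial basis. If $\mathcal N\ne\{0\}$, it therefore has a real eigenvector in $\mathcal N$, say $\xi'-\Lambda\xi=-\nu\xi$. A polynomial solution of this equation is constant and is supported on the indices with $\lambda_i=\nu$. Then $\xi^TY\xi=e^{2\nu t}\xi^TS\xi$, so $\lambda(\xi)<\nu$. This contradicts (6) and proves the claim.

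The principal minors of $Q$ differ from those of $W$ by exponentially small terms, so they are eventually nonnegative. Hence $Q(t)\succ0$ for large $t$.

Among the matrix polynomials $G$ with nonzero constant determinant, choose one that minimizes the sum of the degrees $k_i$ of the diagonal entries of $\tilde Q:=G^TQG$. The limits
$$H_{ij}:=\lim_{t\to\infty}t^{-(k_i+k_j)/2}\tilde Q_{ij}(t)$$
exist and form a positive semidefinite matrix, and $H_{ij}=0$ when $k_i+k_j$ is odd.

If $H$ were singular, it would have a null vector $\alpha\neq0$ supported on indices whose $k_j$ have a single parity. Choose $i$ in this support with $k_i$ maximal. Replacing the standard basis vector $e_i$ by $\sum_j\alpha_jt^{(k_i-k_j)/2}e_j$ would lower $k_i$, contrary to minimality. Thus $H\succ0$. As all $k_i\ge0$, there is a $\gamma>0$ with $\tilde Q(t)\succeq\gamma I$ for large $t$.

Now write $G^TWG=(\tilde Q-\gamma I)+(\gamma I+\tilde S)$, where $\tilde S:=G^TSG\to0$. The first summand lies in $\mathcal T_n^\infty$ by (2). With $\tau:=\gamma/(2n)$, the second equals
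$$\sum_{i<j}\Big[(\tau+\tilde S_{ij})(e_i+e_j)(e_i+e_j)^T+\tau(e_i-e_j)(e_i-e_j)^T\Big]+\sum_i\Big(\gamma+\tilde S_{ii}-\sum_{j\ne i}(2\tau+\tilde S_{ij})\Big)e_ie_i^T,$$
and all the weights here have positive limits. Undoing the congruences gives $Y\in\mathcal T_n^\infty$. □

The next proof adapts Dritschel's use of the Fejér kernel for strictly positive trigonometric polynomials [3].

**Lemma 2** *If $Y$ is regular at infinity, then $Y\in\mathcal T_n^\infty$.*

*Proof* There is a $T$ such that $0\prec Y(t+s)\preceq e^{\rho s}Y(t)$ for $t\ge T$ and $s\ge0$. Since $E(Y)$ has a basis of translates, there is a $C_1$ with
$$\pm X(t)\preceq C_1\|X\|\,Y(t)\qquad(X\in E(Y),\ t\ge T). \tag{8}$$

Let $\omega=(\omega_1,\dots,\omega_d)$ be a basis of the group generated by the imaginary parts of the exponents of $Y$. By Lemma 1, we may assume $d\geq1$. Write $Y(t)=\sum_mY_m(t)e^{i\langle m,\omega\rangle t}$, a finite sum over $m\in\mathbb Z^d$, where each $Y_m$ has real exponents and $Y_{-m}=\overline{Y_m}$. By (E1), both $Y_m(t)e^{i\langle m,\omega\rangle t}$ and $Y_m'(t)e^{i\langle m,\omega\rangle t}$ lie in the complexification of $E(Y)$.

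The Fejér kernel
$$F(\theta):=J^{-d}\Big|\sum_{m\in\{0,\dots,J-1\}^d}e^{i\langle m,\theta\rangle}\Big|^2$$
has Fourier coefficients $\hat F(m)=\prod_l(1-|m_l|/J)_+$, which tend to $1$ as $J\to\infty$. For large $J$, put
$$U(t,\theta):=\sum_m\hat F(m)^{-1}Y_m(t)e^{i\langle m,\theta\rangle}.$$
Fix $J$ so large that, for all $\theta$ near $0$, the element $t\mapsto U(t,t\omega+\theta)$ of $E(Y)$ is within $1/(2C_1)$ of $Y$. With $\partial_1$ denoting the derivative in the first variable, the elements $t\mapsto\partial_1U(t,t\omega+\theta)$ are bounded in $E(Y)$. By (8), there is a $\rho_1$ such that
$$U\succ0\quad\text{and}\quad\pm\partial_1U\preceq\rho_1U \tag{9}$$
at all points $(t,t\omega+\theta)$ with $t\ge T$ and $\theta$ near $0$.

Fix $\theta_0$. By Kronecker's theorem, there are $t_k\to\infty$ with $t_k\omega\to\theta_0$ modulo $2\pi$. So (9) holds at $(t_k,\theta_0)$ for large $k$. The entries of $U(\cdot,\theta_0)$ lie in $\mathcal E_0$, so this matrix is regular at infinity by (E3). It belongs to $\mathcal T_n^\infty$ by Lemma 1.

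Finally, $F(\theta-\theta_0)U(t,\theta_0)$ has degree less than $2J$ in each coordinate of $\theta_0$. Its mean over the torus therefore equals its mean over the grid $\Gamma:=\{0,\pi/J,\dots,(2J-1)\pi/J\}^d$. Hence
$$Y(t)=(2J)^{-d}\sum_{\theta_0\in\Gamma}F(t\omega-\theta_0)\,U(t,\theta_0).$$
Each $F(t\omega-\theta_0)$ is a sum of two squares in $\mathcal E$, and the result follows. □

*Proof of Theorem 5* We subtract elements of $\mathcal T_n$ to normalize $Y$ at both ends of $(0,\infty)$. Since $\det Y$ is analytic, on any interval $(0,T]$ we have $Y(t)\succeq\gamma t^kI$ for some $\gamma>0$ and some integer $k\geq0$.

*Step 1: we may assume that $Y=I+O(e^{-t})$ as $t\to\infty$.*

Regularity gives $Y(t)\succeq\gamma_1e^{-\rho t}I$ for large $t$, with $\gamma_1>0$. Fix $\nu>\rho$. Then $Y-e^{-\nu t}I$ is regular at infinity. By Lemma 2, it equals $\sum\varphi_ig_ig_i^T$ with eventually positive $\varphi_i\in\mathcal E_0$.

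Choose $\sigma>0$ so large that all $e^{-\sigma t}g_ig_i^T$ and $e^{-\sigma t}\varphi_ig_ig_i^T$ are $O(e^{-(\nu+1)t})$. Then choose $a>0$ so large that every $\varphi_i+ae^{-\sigma t}$ is positive on $[0,\infty)$. The matrix
$$A:=\sum(\varphi_i+ae^{-\sigma t})g_ig_i^T$$
belongs to $\mathcal T_n$, and $Y-A=e^{-\nu t}(I+O(e^{-t}))$. In particular, $Y-A\succ0$ on some $[T,\infty)$.

Let $\chi:=(1-e^{-\sigma t})^m\in\mathcal P$. As $m\to\infty$, $\chi(t)/t^k\to0$ uniformly on $(0,T]$. So for large $m$ we have $Y-\chi A\succ0$ on $(0,T]$. The same holds on $[T,\infty)$, since $\chi\le1$. Moreover, $1-\chi\le me^{-\sigma t}$ gives $Y-\chi A=e^{-\nu t}(I+O(e^{-t}))$. We replace $Y$ by $e^{\nu t}(Y-\chi A)$.

*Step 2: we may also assume that $Y=t^l(I+O(t))$ as $t\to0$, for some integer $l$.*

Suppose $Y\succeq\gamma t^kI$ for small $t>0$, and put $l:=k+1$. The Taylor polynomial of degree $l$ of $Y-t^lI$ at $0$ is positive definite for small $t>0$. Adding a large multiple of $t^{l+1}I$, we obtain a matrix polynomial $B$ that is positive semidefinite on $[0,\infty)$. By (2), $B\in\mathcal T_n$. Also $Y-B=t^l(I+O(t))$ is positive definite on some $(0,\tau]$.

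Let $\psi:=1-(1-e^{-\sigma t})^{l+1}\in\mathcal P$, with a new $\sigma>1$. We have $\psi\le1$ and $\psi\le(l+1)e^{-\sigma t}$, and $Y$ is uniformly positive definite on $[\tau,\infty)$. So $Y-\psi B\succ0$ on $(0,\infty)$ when $\sigma$ is large. Since $1-\psi=O(t^{l+1})$ at $0$, the matrix $Y-\psi B$ has the required behavior at both ends. We replace $Y$ by it.

*Step 3.* Put $h:=(1-e^{-t})^l$. Now $Y/h$ extends to a continuous positive definite function on the compact interval $[0,\infty]$. Its values lie in the interior of a cone generated by finitely many matrices $X_j=\xi_j\xi_j^T$. Choose linear functionals $\ell_j$ with $X=\sum_j\ell_j(X)X_j$ for all symmetric $X$.

Each value of $Y/h$ is a strictly positive combination of the $X_j$. Extending such combinations locally by means of the $\ell_j$, and using a partition of unity, we get $Y/h=\sum_ja_jX_j$ with $a_j$ continuous and positive on $[0,\infty]$. Approximate each $a_j$ uniformly by a polynomial $q_j$ in $e^{-t}$, and set
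$$\varphi_j:=hq_j+\ell_j\Big(Y-h\sum_iq_iX_i\Big)\in\mathcal E .$$
Then $Y=\sum_j\varphi_jX_j$. If the approximation is close enough, $\varphi_j/h$ is positive on $[0,\infty]$. Thus $\varphi_j$ is positive on $(0,\infty)$, and it equals a positive constant plus $O(e^{-t})$ at infinity. Hence $\varphi_j\in\mathcal P$. □

## 5 The realization theorem

**Theorem 6** *For a function $f$ on $[0,\infty)$, the following are equivalent:*

(a) *$f$ is realizable on some symmetric cone.*

(b) *$f$ is a finite sum $\sum\varphi_ig_i^2$ with $\varphi_i\in\mathcal P$ and $g_i\in\mathcal E$.*

(c) *$f$ is realized on some $(\mathcal S^n_+)^m\subset R^m\otimes\mathcal S^n$ by $M\otimes I+I\otimes L_A$, where $M$ is a **Z**-matrix.*

(d) *$f$ is realized on some semidefinite cone by a transformation of the form* (1).

*If these conditions hold and $f$ is integrable, the transformations in* (c) *and* (d) *can be chosen positive stable.*

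*Proof* (a) ⇒ (b): Let $f(t)=\langle c,e^{-tL}b\rangle$, and let $D$ and $y$ be as in Theorem 4. Applying Proposition 1 to $-D^T$, we get
$$f(t)=\langle e^{-tD^T}c,y(t)\rangle=\sum_j\langle P_{w_j(t)}(p_j),y(t)\rangle=\sum_jw_j(t)^TY_j(t)w_j(t),$$
where $Y_j(t)$ is the matrix of the quadratic form $w\mapsto\langle P_w(p_j),y(t)\rangle$ in a fixed basis of $V$.

The linear map taking $y(t)$ to $Y_j(t)$ sends $K$ into the semidefinite cone. By Theorem 4(i), the kernel of $Y_j(t)$ is therefore the same for all $t>0$. On the orthogonal complement of this kernel, $Y_j$ is positive definite on $(0,\infty)$, and it is regular at infinity by Theorem 4(ii). Theorem 5 gives $Y_j=\sum_i\varphi_{ij}g_{ij}g_{ij}^T$ with $\varphi_{ij}\in\mathcal P$. Hence $f=\sum_{i,j}\varphi_{ij}(g_{ij}^Tw_j)^2$.

(b) ⇒ (c): Write $\varphi_i(t)=\langle\gamma_i,e^{-tM_i}\beta_i\rangle$, with $M_i$ a **Z**-matrix and $\beta_i,\gamma_i\ge0$. Write $g_i(t)=\langle u_i,e^{-tA_i}v_i\rangle$, with $A_i$ real and of minimal size. Let $M:=\bigoplus M_i$ and $A:=\bigoplus A_i$, and pad the vectors with zeros. For $L=M\otimes I+I\otimes L_A$ we have $e^{-tL}=e^{-tM}\otimes e^{-tL_A}$, which preserves $(\mathcal S^n_+)^m$. So $L$ realizes $f$ with
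$$b=\sum\beta_i\otimes v_iv_i^T,\qquad c=\sum\gamma_i\otimes u_iu_i^T .$$

(c) ⇒ (d): Let $M=(m_{ij})$. On $\mathcal S^{mn}$, take the transformation (1) built from
$$\tilde A:=I\otimes A+\tfrac12\operatorname{diag}(m_{ii})\otimes I,\qquad B_{ij}:=\sqrt{-m_{ij}}\;e_ie_j^T\otimes I\quad(i\ne j).$$
It preserves the block diagonal matrices and acts on them as $M\otimes I+I\otimes L_A$.

(d) ⇒ (a): Transformations of the form (1) have the **Z**-property ([8], Example 3).

Finally, let $f$ be integrable and discard the terms with $g_i=0$. Let $\lambda_i$ and $\mu_i$ be the largest real parts of the exponents of $\varphi_i$ and $g_i$. Since $\varphi_ig_i^2\le f$, fact (E2) gives $\lambda_i+2\mu_i<0$. Choose $s_i$ with $2\mu_i<s_i<-\lambda_i$, and replace $\varphi_i$ and $g_i$ by $e^{s_it}\varphi_i$ and $e^{-s_it/2}g_i$. Both now decay exponentially. Thus $A_i$ is positive stable, and Theorem 1 provides a positive stable $M_i$. The Kronecker sum is then positive stable. So is its extension to $\mathcal S^{mn}$, which acts on the off-diagonal block $(i,j)$ by $X\mapsto AX+XA^T+\frac12(m_{ii}+m_{jj})X$. □

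**Remark 1** By Theorem 7 of [8], the positive stable realizations above have the **Q**-property. Several inputs and outputs bring nothing new: by taking direct sums, a matrix of functions has the form $\langle c_j,e^{-tL}b_k\rangle$ on some symmetric cone exactly when each entry satisfies (b).

A finite dimensional quantum Markov semigroup with killing has the form $e^{-tL}$ on the complex Hermitian matrices, where $L(X)=AX+XA^*-\sum B_kXB_k^*$ and $L^T(I)\succeq0$. When started at $b\succeq0$ with $\operatorname{tr}b=1$, its *exit time density* is
$$-\frac d{dt}\operatorname{tr}(e^{-tL}b)=\langle L^T(I),e^{-tL}b\rangle .$$

**Corollary 1** *A probability density on $[0,\infty)$ is such an exit time density if and only if it satisfies* (b).

*Proof* Necessity follows from (a) ⇒ (b). Conversely, realize each term $\varphi_ig_i^2$ separately in the form (1), using the positive stable data above with $\gamma_i=M_i^T\mathbf 1$, and take the block direct sum. The matrix $U:=\int_0^\infty e^{-tL^T}c\,dt$ is block diagonal, with blocks
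$$\int_0^\infty(e^{-tM_i^T}\gamma_i)_j\;e^{-tA_i^T}u_iu_i^Te^{-tA_i}\,dt .$$
The scalar factor is nonnegative and analytic with integral $1$, and $A_i$ has minimal size. Hence $U\succ0$. The substitution $X\mapsto U^{1/2}XU^{1/2}$ preserves the form (1). It turns $L^T(U)=c$ into $L^T(I)=c$, and $\langle U,b\rangle=\int f=1$ into $\operatorname{tr}b=1$. □

## 6 Criteria for realizability and examples

In this section, *realizable* means realizable on some symmetric cone.

**Corollary 2** *Let $f=\sum_\mu p_\mu(t)e^{\mu t}\in\mathcal E$ be nonzero, with leading part $p$.*

(i) *If $f>0$ on $(0,\infty)$ and $\inf p>0$, then $f$ is realizable.*

(ii) *If $f$ is realizable, then $p$ is a sum of squares of trigonometric polynomials.*

(iii) *If $f$ is realizable and $f(t_0)=0$ with $t_0>0$, then for every additive map $\ell:\mathbb C\to\mathbb C$,*
$$\sum_\mu p_\mu'(t_0)e^{\mu t_0}=0\quad\text{and}\quad\sum_\mu\ell(\mu)p_\mu(t_0)e^{\mu t_0}=0 .$$

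*Proof* (i) In the notation of (E2), $f'=O(t^ke^{\lambda t})$. So $f$ is regular at infinity, and Theorem 5 applies with $n=1$.

(ii) The leading part of $\varphi_ig_i^2$ is a positive multiple of a square. The leading parts of the terms of largest growth cannot cancel, so their sum is $p$.

(iii) Every $g_i$ vanishes at $t_0$, because $\varphi_i(t_0)>0$. Hence $(\partial f)(t_0)=0$ for every derivation $\partial$ of the ring of complex exponential polynomials. The maps $q(t)e^{\mu t}\mapsto q'(t)e^{\mu t}$ and $q(t)e^{\mu t}\mapsto\ell(\mu)q(t)e^{\mu t}$ are derivations. □

**Example 1** The function $e^{t-1}-t$ is nonnegative and vanishes at $1$. The first sum in (iii) equals $-1$, so this function is not realizable.

For $\alpha>1$, the nonnegative function
$$e^{\alpha(t-1)}-1-\alpha(e^{t-1}-1)$$
is realizable if and only if $\alpha$ is rational. For irrational $\alpha$, use (iii) with $\ell(1)=0$ and $\ell(\alpha)=1$. For $\alpha=m/n$, the function is an even nonnegative polynomial in $e^{t/(2n)}$, and hence a sum of two squares. These are scalar, continuous time counterparts of the examples in [4], which are built on exponential and power cones.

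**Example 2** Strict positivity is not enough. The Motzkin form $m(u)=u_1^4u_2^2+u_1^2u_2^4+u_3^6-3u_1^2u_2^2u_3^2$ is nonnegative but is not a sum of squares [13]. With $(\omega_1,\omega_2,\omega_3)=(1,\sqrt2,\sqrt3)$, let
$$f(t)=m(\sin\omega_1t,\sin\omega_2t,\sin\omega_3t)+e^{-t}>0 .$$
Choose additive maps $\ell_j:R\to R$ with $\ell_j(\omega_k)=\delta_{jk}$. The substitution $e^{i\omega t}\mapsto\exp(i\sum_j\ell_j(\omega)u_j)$ is a ring homomorphism from real trigonometric polynomials to real analytic functions of $u$. If $f$ were realizable, (ii) would make $m(\sin u_1,\sin u_2,\sin u_3)$ a sum of squares of analytic functions. Taking terms of lowest degree at $0$, as in [16], would make $m$ a sum of squares. So $f$ is not realizable.

Both obstructions disappear when two systems are connected in series.

**Corollary 3** *If $f_1,f_2\in\mathcal E$ are nonnegative on $[0,\infty)$, then $f(t)=\int_0^tf_1(s)f_2(t-s)\,ds$ is realizable.*

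*Proof* We may assume that $f_1$ and $f_2$ are nonzero. Then $f\in\mathcal E$ is positive on $(0,\infty)$. By analyticity and compactness, for $h_i\in E(f_i)$ the integral $I:=\int_0^1|h_1(s)h_2(1-s)|\,ds$ is at least a fixed positive multiple of $\|h_1\|\|h_2\|$. So there is a $C_1$ with
$$|h_1(1)h_2(0)|\le C_1I,\qquad\int_0^1|h_1(s)h_2'(1-s)|\,ds\le C_1I .$$
For $t\ge1$, cover $[0,t]$ by subintervals $[a,a+1]$ so that almost every point is covered at most twice. Apply these bounds to $h_1=f_1(\cdot+a)$ and $h_2=f_2(\cdot+t-a-1)$. Since
$$f'(t)=f_1(t)f_2(0)+\int_0^tf_1(s)f_2'(t-s)\,ds,$$
we get $|f'(t)|\le3C_1f(t)$. Now Theorem 5 applies. □

When the initial point is interior, the characterization reduces to a single inequality.

**Corollary 4** *A nonzero $f\in\mathcal E$ has a realization on some symmetric cone $K$ with $b\in K^\circ$ if and only if $|f'|\le\rho f$ on $[0,\infty)$ for some $\rho>0$.*

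*Proof* If $b\in K^\circ$, then $\pm L(b)\le\rho b$ for some $\rho>0$. Apply $e^{-tL}$ and pair with $c$.

Conversely, the inequality gives $f>0$ on $[0,\infty)$. As in (8), it also gives $|h|\le C_1\|h\|f$ there for all $h\in E(f)$. The averaging operator $h\mapsto\varepsilon^{-1}\int_0^\varepsilon h(\cdot+s)\,ds$ on $E(f)$ tends to the identity as $\varepsilon\to0$. So for small $\varepsilon$, $f$ is the average of some $h\in E(f)$ with $h\ge f/2$.

This $h$ is regular at infinity, so it has a realization $(L,b,c)$ by Theorems 5 and 6. Then $(L,b_\varepsilon,c)$ realizes $f$, where $b_\varepsilon:=\varepsilon^{-1}\int_0^\varepsilon e^{-sL}b\,ds$. The face generated by $b_\varepsilon$ contains $e^{-sL}b$ for $0\le s\le\varepsilon$, and hence for all $s\ge0$ by analyticity. This face is therefore invariant under $e^{-tL}$. We restrict $L$ and the functional $\langle c,\cdot\rangle$ to its span, where $b_\varepsilon$ is an interior point. □

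## 7 Miscellaneous

A nonzero function realized on an orthant has no zero in $(0,\infty)$. Theorem 4 extends this fact to every rank.

**Proposition 2** *Suppose that every simple ideal of $V$ has rank at most $r$, and that $f$ is realizable on $K$. If $f(1)=\dots=f(r)=0$, then $f(j)=0$ for all integers $j\ge1$.*

*Proof* Let $(L,b,c)$ be a realization, and let $g:=e^{-D}$, where $D$ is the Lyapunov-like part of $L$. The map $g$ preserves each simple ideal. Fix such an ideal $W$, and let $F_j$ be the face generated by the $W$-component of $e^{-jL}b$. By Theorem 4(i), $F_{j+1}=g(F_j)$ for $j\geq1$.

We must show that the $W$-component $c_W$ of $c$ is orthogonal to every $F_j$. We may assume $c_W\ne0$ and $F_1\ne\{0\}$. Let $G_j$ be the face generated by $F_1,\dots,F_j$. By hypothesis $c_W\perp G_r$, so the ranks of $G_1\subseteq\dots\subseteq G_r$ lie between $1$ and $r-1$. Hence $G_j=G_{j+1}$ for some $j<r$. Then $g(G_j)\subseteq G_j$, so $G_j$ contains every $F_i$. □

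**Example 3** The function $\prod_{j=1}^r(t-j)^2$ is realized on $\mathcal S^{r+1}_+$ by a Lyapunov transformation. By Proposition 2, it is not realizable on any product of irreducible symmetric cones of rank at most $r$. In particular, $(t-1)^2(t-2)^2$ is not realizable on any product of Lorentz cones and orthants.

**Concluding remarks and open problems.** We have characterized the functions realizable on symmetric cones, and shown that Kronecker sums of **Z**-matrices and Lyapunov transformations realize all of them. Condition (b) is a certificate and not a decision procedure. Corollary 2 tests it in many cases, but we have no algorithm for a general $f$, and no bound on the size of the smallest realization.

Our arguments are confined to continuous time. The discrete counterpart, which corresponds to Stein transformations, asks for the sequences $\langle c,S^kb\rangle$ with $S(K)\subseteq K$. Such an $S$ may lower the rank of an element, so Theorem 4 does not carry over directly. We propose the following.

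**Conjecture** For every such sequence on a symmetric cone, with $b,c\in K$, there is an integer $q\geq1$ such that, on each residue class modulo $q$, the sequence eventually agrees with a function satisfying (b).
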